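# High-Gain Regulation with Self-Trained Gaussian Processes: A Stability Test and a Phase-Margin Limit on Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article studies output regulators in which a sliding-window Gaussian process (GP) is trained on the control input that it helps to generate. We consider minimum-phase nonlinear plants for which the steady state of the internal model never comes to rest. The kernel and the window of $P$ samples are fixed, the gain $k$ is large, the sampling period $T$ is proportional to $1/k$, and the noise parameter vanishes at a prescribed rate. One explicit analytic function then governs the nonlinear loop. If it has no zero in the closed unit disk, the loop is locally stable. Suitable designs make the error smaller than any prescribed power of $1/k$, even when the map that the GP is meant to learn does not exist. If the function has a zero in the open disk and the input gain $b$ is constant, arbitrarily small random recording errors destroy this accuracy. Two thresholds follow. For an interpolating GP with relative degree one and proportional feedback, the threshold is $kbT\sim2^P\ln P$. For high learning order, sufficiently dense sampling and a single gain crossover, the threshold is reached when the information rate of the GP equals half the product of phase margin and crossover frequency.

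## I. INTRODUCTION

Output regulation asks a controller to track references and reject disturbances produced by an exosystem. For linear plants the answer is the internal model principle [1]. For nonl inear plants the controller must reproduce a steady-state input $u^\star$ defined by the regulator equations [2]. A stable linear filter with state $\eta$, followed by a suitable map $\varpi$, can do so [3]. This map is rarely computable, and exact regulation is fragile under perturbations [4].

These difficulties led to regulators that identify $\varpi$ online, by least squares [5], [6] or by GP regression [7]. Harry, Guay, Wang and Braatz [8] proposed a particularly simple version, which needs no observer. A GP is fitted to the last $P$ samples of $(\eta,u)$, and its posterior mean is added to a high-gain stabilizer. They argue, from the decrease of the posterior variance, that the residual error shrinks as data are added.

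The labels in this scheme are values of $u$, and $u$ contains the earlier predictions of the GP. The learner is therefore trained on its own output, as in feedback-error learning [9], [10]. The results of [5]–[7] handle such loops by fixing the identifier and then taking a gain large enough. They do not determine how much gain a given learner needs, or how fast a given stabilizer allows it to learn.

This article answers both questions for the regulator of [8] with a fixed kernel, in the high-gain limit with $kT$ fixed and under the assumptions of Section II.

1. Theorem 1 reduces the nonlinear hybrid loop to a scalar test. For constant input gain, the test is necessary and sufficient apart from borderline cases. No map $\varpi$ is assumed to exist.
2. Theorem 2 shows that every order of accuracy is attainable with every admissible stabilizer. For constant input gain, it also shows that interpolating too many samples destabilizes every such stabilizer. Section V gives an example in which a second sample increases the error by a factor of order at least $k$.
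3. Theorem 3 treats high learning order and dense sampling, for constant input gain and a single crossover. The stability boundary is
$$\text{information rate of the GP}=\tfrac12\,(\text{phase margin})\times(\text{crossover frequency}).$$
The information rate is the information gain [11] per unit time, which the GP computes from its posterior variance. Proposition 1 gives a version without limits for linear loops with band-limited priors.

Several ingredients are known. Kernel regression tends to polynomial regression in the flat limit [12], [13]; we need this in $C^1$, for inputs perturbed by the feedback. Finite-memory polynomial predictors go back to [14], and higher-order disturbance rejection can be designed explicitly [15]. Lemma 2 is a uniform frequency-domain form of the Mehler–Heine limit [16], and Lemma 3 uses the root-crossing method for delay equations [17]. Step-size instabilities of a different self-consistent learner are studied in [18].

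Section II states the problem and Section III collects the tools. Section IV contains the main results, Section V gives examples, and Section VI concludes.

**Notations:** $|\cdot|$ is the Euclidean norm and $s$ is the Laplace variable. Positive constants $c,C$ may change from line to line and never depend on $k$. A function of $w$ evaluated along a trajectory is written as a function of $t$.

## II. PROBLEM FORMULATION

Consider the system
$$\dot w=f_w(w),\qquad \dot z=f(z,\mathbf e,w),\qquad e^{(r)}=q(z,\mathbf e,w)+b(w)\big(u-u^\star(w)\big),\tag{1}$$
where $e$ is the scalar measured error and $\mathbf e=\mathrm{col}(e,\dots,e^{(r-1)})$. All functions are smooth, and $f,q$ vanish at $z=0$, $\mathbf e=0$. The state $w$, which includes the uncertain parameters, lies in a compact set $\mathbb W$ invariant in both time directions. The plant of [8] takes this form, with $r=1$, after the solution of the regulator equations is subtracted.

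Let $t_j=jT$. The regulator is
$$\dot\eta=M\eta+Nu,\qquad u=-k^rG(s/k)\,e+\mathrm{sat}\big(\mu_j(\eta)\big),\quad t\in[t_j,t_{j+1}),\tag{2}$$
with $M$ Hurwitz and $G$ proper and rational. The saturation level is $\max|u^\star|+R_0$, with $R_0>0$. At time $t_j$ the regulator records $\eta(t_j)$ and the label $u_j=u(t_j^-)+n_j$, where $n_j$ is a recording error.

The function $\mu_j$ is the GP posterior mean given the last $P$ records. The prior has zero mean and a squared exponential kernel $K$, and the noise parameter is $\sigma_n>0$. The case $r=1$, $G=1$ is the regulator of [8] with a linear stabilizer and without refitting of the hyperparameters or normalization of the data.

**Problem 1.** For large $k$, decide from $(G,T,P,\sigma_n)$ whether the loop (1)–(2) remains near its ideal steady state, and bound its error.

The ideal steady state of the filter is
$$\eta^\star(t)=\int_{-\infty}^t\mathrm e^{M(t-\tau)}Nu^\star(\tau)\,d\tau .$$
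It and each of its time derivatives are continuous functions of $w(t)$.

**Assumption 1.** $b>0$ on $\mathbb W$.

**Assumption 2.** Uniformly in $w(0)\in\mathbb W$, the $z$-subsystem is input-to-state stable with input $\mathbf e$, and its linearization at the origin is exponentially stable.

**Assumption 3.** $G$ internally stabilizes $b/s^r$ for every $b\in b(\mathbb W)$.

**Assumption 4.** $\dot\eta^\star\neq0$ on $\mathbb W$.

If $u^\star=\varpi(\eta^\star)$ with $\varpi$ Lipschitz, as under the hypotheses of [8], then a zero of $\dot\eta^\star$ is an equilibrium of $\dot\eta=M\eta+N\varpi(\eta)$. In that case Assumption 4 excludes only trajectories on which $u^\star$ is constant.

We fix $h>0$ and an integer $1\le m\le P$, called the *learning order*, and let $k\to\infty$ with
$$T=h/k,\qquad \sigma_n=o(T^{m-1}),\qquad T^m=o(\sigma_n)\ \text{ if } m<P.\tag{3}$$
The tuple $(G,h,P,m)$ is a *design*. It is *interpolating* if $m=P$. Put
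$$\epsilon=T^m+\sigma_n^2T^{1-m},\qquad 
\varrho=\begin{cases}\sigma_n,&m<P,\\ T^{P-1},&m=P,\end{cases}\qquad R=\min\{R_0,k\varrho\}.$$
Then $\epsilon=o(\varrho)$ and $\epsilon=o(R)$. The standard choice $\sigma_n^2=T^{2m-1}$ gives $\epsilon=2T^m$.

## III. PRELIMINARIES

### A. Augmented System

Realize the stabilizer minimally as $\dot\xi=k(A_G\xi+B_Gk^re)$, and set
$$x=\mathrm{col}(k^re,k^{r-1}\dot e,\dots,ke^{(r-1)},\xi),\qquad d=\mathrm{sat}(\mu_j(\eta))-u^\star .$$
Then
$$\dot x=k\big(A_bx+B(bd+q)\big),\qquad u-u^\star=d-Jx.\tag{4}$$
Here $B$ is the $r$th unit vector, $Jx$ is the stabilizer output, and $A_b$ is Hurwitz and independent of $k$. With $L=bG(s)/s^r$ and $S=1/(1+L)$,
$$bJ(sI-A_b)^{-1}B=1-S(s),\qquad S(0)=0.\tag{5}$$

The variable $\bar\eta=\eta-\eta^\star-Ne^{(r-1)}/b$ obeys
$$\dot{\bar\eta}=M\bar\eta+\Big(b^{-1}MN-\tfrac{db^{-1}}{dt}N\Big)e^{(r-1)}-b^{-1}Nq .$$
Hence $(z,\bar\eta)$ inherits both properties in Assumption 2. Define
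$$Z=k\,\mathrm{col}(z,\bar\eta),\qquad \psi=k(\eta-\eta^\star)=k\bar\eta+Nx_r/b .$$
For $k\ge1$ we have $|\mathbf e|\le|x|/k$. On bounded sets of $(x,Z)$, therefore, $q$ has Lipschitz constant $O(1/k)$ and
$$\dot Z=A_Z(w)Z+O(|x|)+O(|Z|/k).\tag{6}$$
The right side is Lipschitz uniformly in $k$, and $A_Z$ is uniformly exponentially stable.

Let $y_j=u_j-u^\star(t_j)$ be the label error, and define the sampled states
$$Y_j=\mathrm{col}\big(x(t_j),y_j,\dots,y_{j-P+1}\big),\qquad X_j=\mathrm{col}\big(Y_j,Z(t_j),\psi(t_{j-1}),\dots,\psi(t_{j-P+1})\big).$$

### B. Gaussian Process Regression on a Short Window

Let $a(\theta)\in\mathbb R^P$ be the solution of least norm of
$$\sum_{i=0}^{P-1}a_i(\theta)(-i)^l=\theta^l,\qquad 0\le l<m.$$
These weights evaluate at $\theta$ the least-squares polynomial of degree less than $m$ on the nodes $0,-1,\dots,1-P$.

Train the GP on the inputs $\eta^\star(t-iT)+\boldsymbol\psi_i/k$ with labels $u^\star(t-iT)+\mathbf y_i$, for $0\le i<P$. Let $\mu$ and $\sigma^2$ be the posterior mean and variance at $\eta^\star(t+\theta T)+\boldsymbol\psi_P/k$, and put
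$$\Delta(\mathbf y,\boldsymbol\psi)=\mu-u^\star(t+\theta T)-\sum_ia_i(\theta)\mathbf y_i .$$

**Lemma 1.** *Under Assumption 4 and (3), for each $\gamma>0$ there is $c_\gamma>0$ such that the following hold for large $k$, uniformly in $w(t)\in\mathbb W$ and $\theta\in[0,1]$.*

*(i) If $|\boldsymbol\psi|\le c_\gamma k\varrho$, then $|\Delta|\le C\epsilon+\gamma(|\mathbf y|+|\boldsymbol\psi|)$, with $C$ independent of $\gamma$.*

*(ii) $\Delta$ is $\gamma$-Lipschitz on $|\mathbf y|,|\boldsymbol\psi|\le c_\gamma k\varrho$.*

*(iii) If $m<P$ and $\boldsymbol\psi=0$, then $\sigma^2/\sigma_n^2\to|a(\theta)|^2$ as $k\to\infty$.*

The proof is in Appendix A. The information gain of a new sample is $\frac12\ln(1+\sigma^2/\sigma_n^2)$. By (iii), for $m<P$ its value along the steady state tends to
$$\mathcal I=\tfrac12\ln\big(1+|a(1)|^2\big).$$
We call $\mathcal I/T$ the *information rate*.

### C. Long Predictors

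Let $\mathsf P_l$ be the Legendre polynomials, and define
$$\Psi_\theta(\zeta)=\sum_{i=0}^{P-1}a_i(\theta)\zeta^{i+1},\qquad \pi_m(\tau)=\sum_{l<m}(2l+1)\mathsf P_l(1-2\tau),$$
$$W_m(s)=1-\int_0^1\pi_m(\tau)\mathrm e^{-s\tau}d\tau .$$
The normalized Gram matrix of the orthonormal Legendre basis on the nodes $i/P$ is $I+O(1/P)$. Thus, for fixed $m$ and uniformly in $i$ and $\theta\in[0,1]$,
$$a_i(\theta)=P^{-1}\pi_m(i/P)+O(P^{-2}).\tag{7}$$
Consequently, uniformly on $|\zeta|\le1$,
$$|\Psi_\theta-\Psi_1|+|(1-\zeta)\Psi_\theta|=O(1/P),\qquad P|a(1)|^2\to m^2.\tag{8}$$

**Lemma 2.** *The numbers $\delta_m=\sup_{\mathrm{Re}\,s>0}|s|\,\big|W_m(m^2s)-\mathrm e^{-1/s}\big|$ are finite and tend to zero.*

The proof is in Appendix B.

We say that $L$ has a *single crossover* if $|L(\mathrm i\omega)|=1$ at exactly one $\omega_c>0$, and $|L(\mathrm i\omega)|$ has negative slope there. The phase margin $\varphi\in(0,2\pi)$ is defined by $L(\mathrm i\omega_c)=-\mathrm e^{\mathrm i\varphi}$.

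**Lemma 3.** *Let Assumption 3 hold and let $L$ have a single crossover. For a finite even positive measure $\nu$ on $[-\Omega,\Omega]$, with $\Omega<\omega_c$, put*
$$V(s)=\int\frac{d\nu(\omega)}{s-\mathrm i\omega},\qquad D_\nu=1-S\,(1-\mathrm e^{-V}),\qquad \vartheta=\int\frac{\omega_c\,d\nu(\omega)}{\omega_c^2-\omega^2}.$$
*If $\vartheta<\varphi$, then $|D_{\tau\nu}(s)|\ge c>0$ for all $\tau\in[0,1]$ and $\mathrm{Re}\,s>0$. If $\vartheta>\varphi$, then $D_\nu$ has a zero with $\mathrm{Re}\,s>0$.*

*Proof:* We have $D_{\tau\nu}=S(L+\mathrm e^{-\tau V})$, and $|\mathrm e^{-\tau V}|\le1$ in the right half-plane. On the segment $\mathrm i[-\Omega,\Omega]$ we have $|L|>1$, so $|D_{\tau\nu}|\ge|1-S|-|S|\ge c$ to the right of it, in a neighborhood. Also $D_{\tau\nu}\to1$ at infinity. The zeros in the closed right half-plane thus stay in a compact set on which $V$ is analytic. There are none at $\tau=0$.

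On the rest of the imaginary axis $|\mathrm e^{-\tau V}|=1$, and $V(\mathrm i\omega_c)=-\mathrm i\vartheta$. Zeros therefore meet the axis only at $\pm\mathrm i\omega_c$, and exactly when $\tau\vartheta\in\varphi+2\pi\mathbb Z$. Along such a zero, $\ln(-L)+\tau V$ is constant. Since $V'(\mathrm i\omega_c)$ is real,
$$\mathrm{Re}\,\frac{d\tau}{ds}=-\frac1\vartheta\,\frac{d}{d\omega}\ln|L(\mathrm i\omega)|\Big|_{\omega_c}>0 .$$
Every crossing is simple and goes from left to right as $\tau$ increases. Both claims follow. ∎

## IV. STABILITY OF THE SELF-TRAINED REGULATOR

### A. The Stability Test

Define, for $|\zeta|\le1$,
$$\mathcal D_b(\zeta)=1-\Psi_1(\zeta)+bJ\big(I-\zeta\mathrm e^{hA_b}\big)^{-1}h\int_0^1\mathrm e^{hA_b(1-\theta)}B\,\Psi_\theta(\zeta)\,d\theta .\tag{9}$$
A design is *stable* if $\mathcal D_b$ has no zero in $|\zeta|\le1$ for any $b\in b(\mathbb W)$. For constant $b$, it is *unstable* if $\mathcal D_b$ has a zero in $|\zeta|<1$.

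**Theorem 1.** *Let Assumptions 1–4 and (3) hold, and let $|n_j|\le\epsilon$.*

*(a) If the design is stable, there are $c,C,\alpha>0$, independent of $k$ and $R_0$, such that for all large $k$, $|X_0|\le cR$ implies*
$$|X_j|+\sup_{[t_j,t_{j+1}]}|x|\le C\big(\mathrm e^{-\alpha t_j}|X_0|+\epsilon\big),\qquad j\ge0.$$
*In particular, $\limsup_{t\to\infty}|e(t)|=O(k^{-m-r})$ when $\sigma_n^2=T^{2m-1}$.*

*(b) Let $b$ be constant and the design unstable. Let the $n_j$ be independent with atomless distributions. There is $c>0$, independent of these distributions, such that for all large $k$ and every initial state, almost surely*
$$\limsup_{t\to\infty}|x(t)|\ge cR .$$
*The left side is read as $+\infty$ in case of finite escape.*

*Proof:* *Step 1: the sampled dynamics.* Fix a small $\gamma$. The constants $C$ below do not depend on it. Let $p_j(\theta)=\sum_ia_i(\theta)y_{j-i}$, and write $t=t_j+\theta T$. When the saturation is inactive, $d=p_j+\Delta$, and (4) becomes
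$$\frac{dx}{d\theta}=h\big(A_bx+bBp_j\big)+hB(b\Delta+q).$$

Suppose $|X_j|\le c_0R$, with $c_0$ sufficiently small depending on $\gamma$. By Lemma 1(i), (6) and Gronwall's inequality, $x,Z,\psi$ and $p_j+\Delta$ remain $O(|X_j|+\epsilon)$ during the step. Hence Lemma 1 applies throughout the step and the saturation stays inactive. Moreover,
$$|x(t)|\le C(|Y_j|+\gamma|X_j|+\epsilon).\tag{10}$$

Since $b$ changes by $O(T)$ in one step, Lemma 1(ii) and Gronwall's inequality give
$$Y_{j+1}=\mathcal A_{b(t_j)}Y_j+E_j(X_j)+\mathbf v\,n_{j+1},\qquad |E_j(0)|\le C\epsilon,\quad \mathrm{Lip}(E_j)\le C\gamma.\tag{11}$$
Here $\mathbf v$ is the coordinate vector of the newest label, and $\mathcal A_b$ is the matrix of the recursion
$$x_{j+1}=\mathrm e^{hA_b}x_j+bh\int_0^1\mathrm e^{hA_b(1-\theta)}Bp_j(\theta)\,d\theta,\qquad y_{j+1}=p_j(1)-Jx_{j+1}.$$
Generating functions show that the transfer function from $n$ to $y$ in the linear part of (11) is $1/\mathcal D_b$. Since $\mathrm e^{hA_b}$ is Schur, a number $1/\zeta$ with $0<|\zeta|\le1$ is an eigenvalue of $\mathcal A_b$ exactly when $\mathcal D_b(\zeta)=0$.

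*Step 2: proof of (a).* Each $\mathcal A_b$ is Schur. The solution $\Pi_b$ of $\mathcal A_b^\top\Pi_b\mathcal A_b-\Pi_b=-I$ is continuous on the compact set $b(\mathbb W)$. As $b(t_{j+1})-b(t_j)=O(T)$, the form $Y_j^\top\Pi_{b(t_j)}Y_j$ decreases by a fixed factor per step along the linear part of (11).

Choose $\alpha$ below the decay rate of $A_Z$. For a sequence $v$, let $\|v\|$ be the maximum of $|v_j|/(\mathrm e^{-\alpha t_j}|X_0|+\epsilon)$ over a finite range ending no later than the first exit from $|X|\le c_0R$. Variation of constants in (11) and (6), together with (10), yields
$$\|Y\|\le C+C\gamma\|X\|,\qquad \|Z\|\le C+C\|Y\|+C\gamma\|X\|.$$
The formula for $\psi$ gives $\|X\|\le C(1+\|Y\|+\|Z\|)$. For small $\gamma$, it follows that $\|X\|\le C$. Since $\epsilon=o(R)$, no exit occurs if $|X_0|\le cR$ with $c$ small. With (10), this proves (a).

*Step 3: repulsion in case (b).* On $|X|\le c_0R$,
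$$X_{j+1}=\mathcal A^\sharp X_j+E_j^\sharp(X_j)+\mathbf v\,n_{j+1},\qquad \mathrm{Lip}(E^\sharp_j)\le C\gamma .$$
The matrix $\mathcal A^\sharp$ is independent of $k$. It is block triangular, with diagonal blocks $\mathcal A_b$, the identity for $Z$, and a shift for the stored $\psi$.

Because $1/\mathcal D_b$ has a pole in the open disk, $\mathbf v$ has a nonzero component in the unstable subspace of $\mathcal A^\sharp$. Split vectors as $v=v_u+v_c$ along this subspace and its spectral complement. Choose norms with
$$|\mathcal A^\sharp v_u|\ge\lambda_2|v_u|,\qquad|\mathcal A^\sharp v_c|\le\lambda_1|v_c|,\qquad 1<\lambda_1<\lambda_2 .$$
Take a cone $|v_c|\le H|v_u|$ that contains $\mathbf v$.

Consider two solutions that stay in the ball and receive the same subsequent recording errors. For small $\gamma$, a difference that starts in the cone stays there, and its unstable component grows by at least $\lambda_1$ per step. Such a difference must be zero.

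Therefore, given $j_0$ and all $n_j$ with $j\ne j_0$, at most one value of $n_{j_0}$ keeps $|X_j|\le c_0R$ for all $j\ge j_0$. This value has probability zero. A union over $j_0$ shows that, almost surely,
$$|X_j|>c_0R\quad\text{infinitely often.}\tag{12}$$

*Step 4: from $X$ to $x$.* Constants may now depend on $R_0$. Suppose $\limsup|x|<cR$, with $c$ small. Assumption 2 and (6) give $|Z|,|\psi|\le CcR$ eventually. The saturation gives $\bar y:=\limsup|y_j|\le C$. By Lemma 1(i), eventually
$$d=\mathrm{sat}(u^\star+p_j+\Delta)-u^\star,\qquad |\Delta|\le\Delta_0:=C(\epsilon+cR+\gamma\bar y).$$

Integrating the $r$th row of (4) shows that the integral of $d$ over any $\theta$-subinterval of a step is $O(cR)$. Let $\|p_j\|$ be the maximum of $|p_j|$ on $[0,1]$. By Markov's inequality for polynomials, $|p_j|\ge\|p_j\|/2$ on a subinterval whose length depends only on $m$. The saturation is monotone and $1$-Lipschitz, so
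$$\min\{R_0,\|p_j\|/2\}\le C\Delta_0 .$$
The right side is below $R_0$ for small $\gamma,c$ and large $k$. Hence $\|p_j\|\le C\Delta_0$, and (4) gives $\bar y\le C(\epsilon+cR)+C\gamma\bar y$.

It follows that $\limsup|X_j|\le C(\epsilon+cR)<c_0R$. By (12), this event has probability zero. ∎

**Remark 1.** The kernel hyperparameters, the pair $(M,N)$ and the exosystem dynamics do not enter (9). The function $1-\Psi_1$ has a zero of order at least $m$ at $\zeta=1$. In this regime the self-trained GP acts as an $m$-fold integrator, which is why no map $\varpi$ is needed.

### B. The Effect of the Window Size

**Theorem 2.** *Let Assumptions 1 and 3 hold.*

*(a) For fixed $G,h,m$, the design is stable for all large $P$.*

*(b) For fixed $G,h$ and constant $b$, the interpolating design is unstable for all large $P$.*

*(c) Let $r=1$, $G=1$, $b$ be constant, and $bh=\beta\,2^P\ln P$ with $\beta>0$ fixed. For all large $P$, the interpolating design is stable if $\beta>1$ and unstable if $\beta<1$.*

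*Proof:* (a) Let $\Gamma(\zeta)$ be the last term of (9) with $\Psi_\theta$ replaced by $1$. By (5), $\Gamma(1)=1$, so $|1-\Gamma|\le C|1-\zeta|$ on the disk. By (8),
$$\mathcal D_b=1-(1-\Gamma)\Psi_1+O(1/P)=1+O(1/P),$$
uniformly in $\zeta$ and $b$.

(b) For $m=P$, Newton's interpolation formula gives
$$\Psi_\theta=\zeta\sum_{l<P}c_l(\theta)(1-\zeta)^l,\qquad c_l(\theta)=\frac{\theta(\theta+1)\cdots(\theta+l-1)}{l!}.\tag{13}$$
In particular $1-\Psi_1=(1-\zeta)^P$. On $[0,1]$ we have $0\le c_l\le1$, and $c_l(\theta)\to0$ for $\theta<1$. Three facts follow.

- $|\mathcal D_b|\le C2^P$ on the disk.
- $\mathcal D_b=1+O(|1-\zeta|)$ near $\zeta=1$, uniformly in $P$.
- $\mathcal D_b(-1/2)=(3/2)^P(1+o(1))$, by dominated convergence.

Suppose $\mathcal D_b$ has no zero in the open disk for infinitely many $P$. The functions $P^{-1}\ln|\mathcal D_b|$ are then harmonic, uniformly bounded above, and zero at the origin. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function. The limit vanishes on an open set near $1$, hence everywhere. Yet it equals $\ln(3/2)$ at $-1/2$, a contradiction.

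(c) Put $\kappa=bh$. Now (9) reads
$$\mathcal D_b=1-\Psi_1+\frac{\kappa}{1-\zeta\mathrm e^{-\kappa}}\int_0^1\mathrm e^{-\kappa(1-\theta)}\Psi_\theta\,d\theta.\tag{14}$$
Let $H_l$ be the harmonic numbers. We have $c_l(1)=1$, $c_l'(1)=H_l$, and $0\le c_l''\le H_l^2$ on $[0,1]$. Expanding (13) at $\theta=1$ gives, uniformly on the closed disk,
$$\mathcal D_b=1-\frac\zeta\kappa\sum_{l<P}H_l(1-\zeta)^l+o(1).$$
Since $\sum_{l<P}H_l2^l\sim2^P\ln P$, we obtain $|\mathcal D_b-1|\le1/\beta+o(1)$. This proves stability for $\beta>1$.

The same formula shows that $\mathcal D_b(-1+2s/P)\to1+\mathrm e^{-s}/\beta$, locally uniformly in $\mathrm{Re}\,s>0$. For $\beta<1$ the limit vanishes at $s=\ln(1/\beta)+\mathrm i\pi$. Hurwitz's theorem gives a zero of $\mathcal D_b$ in the open disk. ∎

### C. The Phase-Margin Limit on Learning

**Theorem 3.** *Let Assumptions 1 and 3 hold with $b$ constant, and let $L$ have a single crossover. Fix $\lambda>0$ with $\lambda\ne\varphi\omega_c$, and put $h=m^2/(\lambda P)$. There is $m_0$, and for each $m\ge m_0$ a number $P_0(m)$, such that for all $P\ge P_0(m)$:*

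*(a) if $\lambda<\varphi\omega_c$, all the designs $(G,h,P,l)$ with $1\le l\le m$ are stable;*

*(b) if $\lambda>\varphi\omega_c$, the design $(G,h,P,m)$ is unstable.*

*Moreover, for each $m$, $2\mathcal I/h\to\lambda$ as $P\to\infty$.*

In original time the crossover frequency is $k\omega_c$. The stability condition in this limit is therefore
$$\boxed{\ \mathcal I/T<\tfrac12\,\varphi\,k\omega_c\ }\tag{15}$$

*Proof:* The last statement follows from (8).

First fix $l\le m$ and let $P\to\infty$, so that $\Theta=Ph=m^2/\lambda$ is fixed. The map $\zeta=\mathrm e^{-hs}$ sends the half-strip
$$\Sigma_h=\{\mathrm{Re}\,s\ge0,\ |\mathrm{Im}\,s|\le\pi/h\}$$
onto the punctured closed disk, and $\mathcal D_b(0)=1$.

By (7), the predictor of order $l$ satisfies $\Psi_\theta(\mathrm e^{-hs})\to1-W_l(\Theta s)$ uniformly for bounded $s$. On $\Sigma_h$ we have $|1-\mathrm e^{-hs}|\ge c\min\{1,h|s|\}$. Thus (8) gives $|\Psi_\theta|\le C(P^{-1}+|s|^{-1})$, which controls large $s$.

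The matrix $h(I-\mathrm e^{-hs}\mathrm e^{hA_b})^{-1}$ is uniformly bounded, by its Neumann series. It tends to $(sI-A_b)^{-1}$ uniformly for bounded $s$. By (5), the function (9) of order $l$ therefore satisfies
$$\sup_{\Sigma_h}\big|\mathcal D_b(\mathrm e^{-hs})-D^{(l)}(s)\big|\to0,\qquad D^{(l)}(s)=1-S(s)\big(1-W_l(\Theta s)\big).\tag{16}$$

Next let $m\to\infty$, and put $\lambda_l=\lambda l^2/m^2$. Lemma 2 gives $|W_l(\Theta s)-\mathrm e^{-\lambda_l/s}|\le\lambda_l\delta_l/|s|$. Also $|S(s)|\le C|s|$ in the right half-plane. Hence
$$\max_{l\le m}\ \sup_{\mathrm{Re}\,s>0}\big|D^{(l)}-1+S\,(1-\mathrm e^{-\lambda_l/s})\big|\le C\lambda\max_{l\le m}\frac{l^2\delta_l}{m^2}\to0.\tag{17}$$

Apply Lemma 3 with $\nu$ a point mass $\lambda$ at the origin, so that $V=\lambda/s$ and $\vartheta=\lambda/\omega_c$. If $\lambda<\varphi\omega_c$, the comparison functions in (17) are uniformly bounded away from zero. So are all $D^{(l)}$ for large $m$, and (16) proves (a).

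If $\lambda>\varphi\omega_c$, then $D_\nu$ has a zero in the open right half-plane. Hurwitz's theorem, applied to (17) with $l=m$ and then to (16), proves (b). ∎

**Remark 2.** The limiting characteristic equation is $1+L(s)\mathrm e^{\lambda/s}=0$. Learning leaves the loop magnitude unchanged near crossover and adds the phase lag $\lambda/\omega$. The margin $\varphi\omega_c$ is thus the counterpart, in reciprocal frequency, of the delay margin $\varphi/\omega_c$.

The role of the information rate is not special to polynomial predictors. Consider the linear plant $e^{(r)}=b(u-u^\star)$ with the control $u=-G(s)e+\Psi(s)u$. Let $\Psi$ be the causal posterior mean, given the whole past, of a stationary GP indexed by time. Suppose this GP has an even integrable spectral density $f_0$ and is observed in white noise of intensity $\sigma_n^2$.

Put $d\nu=\frac1{2\pi}\ln(1+f_0/\sigma_n^2)\,d\omega$. The classical formulas of Wiener filtering and of the Gaussian channel [19], [20] state that $1-\Psi=\mathrm e^{-V}$, with $V$ as in Lemma 3, and that the information rate is $\mathcal R=\nu(\mathbb R)/2$.

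**Proposition 1.** *Let Assumption 3 hold, let $L$ have a single crossover, and let $f_0$ vanish outside $[-\Omega,\Omega]$, with $\Omega<\omega_c$. The closed-loop transfer function $(1-S\Psi)^{-1}$ is bounded in the right half-plane if*
$$\mathcal R<\tfrac12\varphi\omega_c\big(1-\Omega^2/\omega_c^2\big).$$
*It has a pole there if $\mathcal R>\tfrac12\varphi\omega_c$.*

*Proof:* We have $1-S\Psi=D_\nu$ and $2\mathcal R/\omega_c\le\vartheta\le2\mathcal R\omega_c/(\omega_c^2-\Omega^2)$. Apply Lemma 3. ∎

### D. Start-Up and Implementation

For relative degree one, lowering $\sigma_n$ in stages makes Theorem 1(a) semiglobal. The regulator first runs with $\mu_j=0$ while recording data. It then uses $\sigma_n^2=T^{2l-1}$ for $l=1,\dots,m$ in turn, and stays at $l=m$.

**Corollary 1.** *Let $r=1$, let Assumptions 1–4 hold, and let $|n_j|\le T^m$. Suppose $(G,h,P,l)$ is stable for all $l\le m$, as provided by Theorem 2(a) or Theorem 3(a). For each compact set of initial states there are $R_0$ and $C$ such that, for all large $k$, stages of duration $C\ln k$ give bounded solutions with $\limsup_{t\to\infty}|e(t)|\le Ck^{-m-1}$.*

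*Proof:* In the first stage $d=-u^\star$. As long as $|q|\le Q$, (4) gives, for large $k$,
$$|x(t)|\le C\mathrm e^{-ckt}|x(0)|+C(1+Q).$$
Since $|x(0)|=O(k)$, this yields $|e|\le C_1+C(1+Q)/k$, with $C_1$ independent of $Q$. Assumption 2 bounds $z$ whenever $|e|\le C_1+1$. Choose $Q$ above the resulting bound on $|q|$. For large $k$ these bounds persist for all time.

Thus $x$ is $O(1)$ after time one. By Assumption 2 and (6), $|X_j|\le C_2$ after a time $O(\ln k)$, with $C_2$ independent of $R_0$.

For $l=1$ we have $k\varrho\to\infty$, so Theorem 1(a) applies if $cR_0\ge C_2$. Stage $l$ ends with $|X_j|=O(T^l)$. The admissible radius for stage $l+1$ is at least $cT^{l-1/2}$, so induction completes the proof. ∎

## V. EXAMPLES

### A. Example 1: One More Sample Increases the Error

Consider $\dot e=u-w_1$, with $\dot w_1=w_2$, $\dot w_2=-w_1$ on the unit circle. Take $G=1$ and
$$M=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad N=\begin{bmatrix}0\\1\end{bmatrix}.$$
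For $w_1=\cos t$ we find $\eta^\star=\frac12(\sin t,\ \sin t+\cos t)$. Assumptions 1–4 hold, and the steady-state map is even linear: $u^\star=2(\eta_2^\star-\eta_1^\star)$.

Put $E=\mathrm e^{-h}$ and $g=2E+(1-E)/h$. By (13) and (14), for interpolating designs,
$$(1-E\zeta)\mathcal D_1(\zeta)=\begin{cases}1-2E\zeta+E\zeta^2,&P=1,\\ 1-g\zeta+g\zeta^2-E\zeta^3,&P=2.\end{cases}$$
The first design is stable for every $h$. For the second, Jury's test reduces to $g<1+E$. It is stable for $h>1$ and unstable for $h<1$.

Take $kT=1/2$, $\sigma_n^2=T^3$, and independent atomless recording errors bounded by $T^2$. With one sample, solutions that start near the steady state have $\limsup|e|=O(k^{-2})$. With two samples, $\limsup|e|\ge c/k$ almost surely from every initial state. This is no better than the order obtained without learning, although adding a sample to a data set never increases the posterior variance.

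### B. Example 2: Proportional Feedback and Sensor Lag

For $r=1$ and $G=1$, we have $\omega_c=b$ and $\varphi=\pi/2$. In the limit of Theorem 3, condition (15) becomes
$$kb>\frac4\pi\,\frac{\mathcal I}{T},\qquad\text{equivalently}\qquad kb\,PT>\frac2\pi\,m^2 .$$
The required product of gain and window duration is quadratic in the learning order. For interpolation it is exponential, by Theorem 2(c).

Now take $G=g_0/(1+s)$, which models proportional gain $g_0k$ behind a sensor of bandwidth $k$. Then $\varphi\omega_c=\omega_c\arctan(1/\omega_c)<1$ for every $g_0>0$. In the same limit, no fixed $g_0$ supports an information rate above half the sensor bandwidth.

## VI. CONCLUSION

In the high-gain regime (3), a GP trained on its own control input acts as a multiple integrator. It can deliver any order of accuracy without a steady-state map, but it consumes phase margin. For high order and dense sampling, the amount consumed is set by its information rate, which is computable from the posterior variance.

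The analysis keeps the kernel fixed and concerns windows whose duration shrinks as the gain grows. Theorem 3 takes the sampling density to infinity before the order. Instability here means a loss of accuracy, and does not imply unbounded solutions. Windows that cover many recurrences of the exosystem, and online fitting of the hyperparameters, are not treated.

## APPENDIX

### A. Proof of Lemma 1

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. The feature map $\Phi(\eta)=K(\eta,\cdot)$ is smooth with bounded derivatives. Let $F_l$ be the $l$th Taylor coefficient of $\Phi(\eta^\star(\cdot))$ at $t$.

The space $\mathcal H$ contains the function $\langle\eta-\eta^\star(t),\dot\eta^\star(t)\rangle^lK(\eta,\eta^\star(t))$. By Assumption 4, this function vanishes along $\eta^\star$ to exactly order $l$ at $t$. Hence $F_0,\dots,F_{m-1}$ are linearly independent, uniformly on $\mathbb W$ by compactness. In particular, there is $g\in\mathcal H$ with $\|g\|\le C$ and
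$$g(\eta^\star(t'))-u^\star(t')=O(|t'-t|^m).$$

Write $\eta_{(i)}$ for the training inputs, $\eta$ for the test input, and $\mathbf K$ for the Gram matrix. For $v\in\mathbb R^P$, put
$$\rho(v)=\Phi(\eta)-\sum_iv_i\Phi(\eta_{(i)}),\qquad \mathfrak m_l(v)=\theta^l-\sum_iv_i(-i)^l .$$
Let $\tau=(T^m+|\boldsymbol\psi|/k)/\varrho$, so that $\tau\le c_\gamma+o(1)$. Taylor's formula gives
$$\rho(v)=\sum_{l<m}T^l\mathfrak m_l(v)F_l+O\big(\tau\varrho(1+|v|)\big).\tag{18}$$

The posterior mean is $\hat a^\top\mathbf u$, where $\mathbf u$ is the label vector and $\hat a$ minimizes $Q(v)=\|\rho(v)\|^2+\sigma_n^2|v|^2$. The minimum is the posterior variance. With $a=a(\theta)$,
$$Q(\hat a)\le Q(a)\le C\tau^2\varrho^2+\sigma_n^2|a|^2.\tag{19}$$

*Weights.* Suppose $m<P$, so that $\varrho=\sigma_n$. Then (19) gives $|\hat a|^2\le|a|^2+C\tau^2$ and $\|\rho(\hat a)\|\le C\sigma_n$. By (18), $|\mathfrak m_l(\hat a)|\le C\sigma_nT^{1-m}\to0$. Since $a$ is the point of least norm of the affine space $\{\mathfrak m=0\}$,
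$$|\hat a-a|\le C\tau+o(1).\tag{20}$$
Also $|\hat a|^2\le Q(\hat a)/\sigma_n^2\le|a|^2+C\tau^2$, which proves (iii).

Suppose $m=P$. The Vandermonde matrix of the nodes is invertible, so Taylor's formula gives $\|\sum_iv_i\Phi(\eta_{(i)})\|\ge c\varrho|v|$ for small $\tau$. Taking $v=\hat a-a$ and using (19) gives (20) again. In both cases,
$$\mathbf K+\sigma_n^2I\succeq c\varrho^2I,\qquad\|\rho(\hat a)\|\le C\varrho.\tag{21}$$

*Bias.* Let $\mathbf y=0$ and $\boldsymbol\psi=0$. The normal equations are $\langle\rho(\hat a),\Phi(\eta_{(i)})\rangle=\sigma_n^2\hat a_i$. Their divided differences give, for $l<m$,
$$|\langle\rho(\hat a),F_l\rangle|\le C\sigma_n^2T^{1-m}+CT\|\rho(\hat a)\|.$$
By (18), $\rho(\hat a)$ lies within $CT^m$ of the span of these $F_l$. Therefore $\|\rho(\hat a)\|\le C\epsilon$, and
$$\Delta(0,0)=-\langle g,\rho(\hat a)\rangle+O(T^m)=O(\epsilon).$$

*Derivatives.* Put $\mathbf c=(\mathbf K+\sigma_n^2I)^{-1}\mathbf u$ and $\hat f=\sum_i\mathbf c_i\Phi(\eta_{(i)})$. Differentiating the posterior mean with respect to the inputs gives
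$$d\mu=\langle\hat f,d\Phi(\eta)\rangle+\sum_i\big\langle\mathbf c_i\rho(\hat a)-\hat a_i\hat f,\ d\Phi(\eta_{(i)})\big\rangle .$$
The vector $\mathbf g=(g(\eta_{(i)}))_i$ satisfies $\mathbf g^\top(\mathbf K+\sigma_n^2I)^{-1}\mathbf g\le\|g\|^2$ and $|\mathbf u-\mathbf g|\le|\mathbf y|+C\tau\varrho$. By (21),
$$\|\hat f\|^2+\varrho^2|\mathbf c|^2\le C\,\mathbf u^\top(\mathbf K+\sigma_n^2I)^{-1}\mathbf u\le C(1+|\mathbf y|/\varrho)^2 .$$
Consequently,
$$|\partial_{\boldsymbol\psi}\Delta|\le\frac Ck\Big(1+\frac{|\mathbf y|}\varrho\Big),\qquad |\partial_{\mathbf y}\Delta|=|\hat a-a|\le Cc_\gamma+o(1).$$
A small $c_\gamma$ gives (ii). Integrating from $(0,0)$ to $(0,\boldsymbol\psi)$, and then to $(\mathbf y,\boldsymbol\psi)$, gives (i). ∎

### B. Proof of Lemma 2

*Away from the origin.* For $j\le l$, the $j$th derivative of $\mathsf P_l(1-2\tau)$ equals $\frac{(l+j)!}{j!(l-j)!}$ times $(-1)^j$ at $\tau=0$, and times $(-1)^l$ at $\tau=1$. The sums over $l$ telescope and give
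$$\pi_m^{(j)}(0)=\frac{(-1)^j}{(j+1)!}\prod_{i=0}^j(m^2-i^2),\qquad|\pi_m^{(j)}(1)|\le\frac{m^{2j+1}}{j!}.$$
Repeated integration by parts yields, for $\mathrm{Re}\,s\ge0$ and $s\neq0$,
$$\Big|W_m(m^2s)-\sum_{j\ge0}\frac{(-1/s)^j}{j!}\prod_{i<j}\Big(1-\frac{i^2}{m^2}\Big)\Big|\le\frac{\mathrm e^{1/|s|}}{m|s|}.$$
The products lie in $[0,1]$, equal $1$ for $j\le1$, and tend to $1$ as $m\to\infty$. Thus $|s|\,|W_m(m^2s)-\mathrm e^{-1/s}|\to0$ uniformly on $|s|\ge\delta$, for each $\delta>0$.

*Near the origin.* Let $\mathsf j_l$ be the spherical Bessel functions, and for $x>0$ put $A=x\,\mathsf j_{m-1}(x)$ and $B=x\,\mathsf j_m(x)$. The standard identities
$$\int_0^1\mathsf P_l(1-2\tau)\mathrm e^{-2\mathrm ix\tau}d\tau=\mathrm e^{-\mathrm ix}\mathrm i^l\,\mathsf j_l(x),\qquad(2l+1)\,\mathsf j_l=x(\mathsf j_{l-1}+\mathsf j_{l+1})$$
give $W_m(2\mathrm ix)=\mathrm e^{-\mathrm ix}\mathrm i^m(A+\mathrm iB)$. Moreover,
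$$A'=\frac mxA-B,\qquad B'=A-\frac mxB .$$

Put $U=A^2+B^2=|W_m(2\mathrm ix)|^2$ and $E=xU-2mAB$. Then $E(0)=0$ and
$$E'=U,\qquad(x-m)U\le E\le(x+m)U,\qquad(xU)'\le(2m+1)U .$$
So $E/(x+m)$ is nondecreasing. Its limit is $1$, because $U\to1$ as $x\to\infty$. Hence $E\le x+m$.

For $x\ge2m$ this gives $U\le3$. For $x\le2m$ it gives $xU\le(2m+1)E\le9m^2$, and so $x^2U\le18m^3$. Therefore
$$|sW_m(s)|\le9\,|s+m^{3/2}|$$
on the imaginary axis. The quotient $sW_m(s)/(s+m^{3/2})$ is bounded and analytic in the right half-plane, so the inequality holds there as well.

For $|s|\le\delta$ and $\mathrm{Re}\,s>0$, we conclude that
$$|s|\,|W_m(m^2s)-\mathrm e^{-1/s}|\le10\delta+9m^{-1/2}.$$
Letting $m\to\infty$ and then $\delta\to0$ completes the proof. ∎
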